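# Unitaries, One Reset, and the Price of Small Unital Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that plays states on $\mathbb C^d$ can have zero regret against all unitary deviations, by playing $I/d$. It can also have zero regret against the channel that resets every state to $|0\rangle$. We show that competing with both is nearly as hard as competing with all quantum channels. For $d\ge16$ and $T\ge d\log^4d$, this comparator class forces regret $\Omega(\sqrt{dT}/\log^2d)$.

The main result determines the trade-off behind this example. Let $d\ge16$ and $C\sqrt{dT}\log^2d\le R\le T/C$, where $C$ is a universal constant. A learner that guarantees regret $R$ against the reset has worst-case unitary regret $\Omega(dT/R)$. Conversely, there is a learner with regret at most $R$ against all channels and $O((dT/R)\log d\log^2T)$ against all unital channels. The upper bound is information-theoretic. It rests on a *Commutator Potential Lemma*, which charges dimension $2d$ for quadratic forms on a space of dimension $d^2$.

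The lower bound needs noncommuting payoffs. Against unital channels mixed with weight $p$ of an arbitrary channel, the minimax regret is $p^{1/2}\sqrt{dT}$. For diagonal payoffs it is $p^{3/4}\sqrt{dT}$. Both rates hold up to logarithms, for $d\ge16$, $d^{-2}\le p\le1$ and all sufficiently large $T$.

## 1. Introduction

Coherent swap regret, introduced by Sarkar [1], is the gain a learner could have made by passing all of its played states through one quantum channel. Sarkar proves the upper bound $O(\sqrt{dT\log d})$ and identifies two much easier comparator classes. Unital channels cost nothing, and replacement channels cost $\Theta(\sqrt{T\log d})$. The conclusion drawn there is that the difficulty comes from non-unital channels that use their input, and that unitary effects are not its source. That paper also asks whether noncommutative structure gives sharper lower bounds for restricted classes.

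The two easy classes are handled by different learners. The learner with zero unital regret never responds to the payoffs. We study what happens when one learner has to meet both requirements. Unitary deviations then become the main obstacle.

### 1.1 The problem solved

**Problem 1.1 (Two-level regret).** Suppose a learner guarantees regret $R$ against all channels, or only against one fixed state. How small can its regret against unital channels be?

For $d\ge16$ and $C\sqrt{dT}\log^2d\le R\le T/C$, the answer to both versions is $dT/R$ up to logarithmic factors. The lower bound uses only unitary channels and one reset, and it loses no logarithm in this range.

### 1.2 Why unequal guarantees are natural

Consider a deviating player who has free use of unital operations, but whose other operations succeed only with small probability. Its deviations form the class
$$
\Phi_p=\Big\{\frac{\Lambda+pN}{1+p}:\ \Lambda\text{ a unital channel},\ N\text{ any channel}\Big\},\qquad 0<p\le1 .
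$$
Regret against $\Phi_p$ is a weighted sum of unital regret and coherent swap regret. So Problem 1.1 also asks how fast regret grows as a comparator class moves away from the unital channels.

### 1.3 Main contributions

1. For $d\ge16$ and $T\ge d\log^4d$, the unitaries together with one reset force regret $\Omega(\sqrt{dT}/\log^2d)$ (Corollary 5.5). No channel in this class is both non-unital and sensitive to its input.
2. We solve Problem 1.1 up to logarithms in the range above (Corollary 5.6). For $d\ge16$ and $T\ge4$, the minimax regret against $\Phi_p$ is $\min\{pT,\sqrt{pdT}\}$ up to factors polynomial in $\log(d/p)$ (Corollary 5.7).
3. For diagonal payoffs and $T\ge T_0(d,p)$, the corresponding rate is $p\sqrt{dT\min\{d,p^{-1/2}\}}$, up to the same kind of factors (Theorems 6.1 and 6.2). The gap between the two rates answers the question of [1] affirmatively.

### 1.4 Relation to prior work

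The closest work is [1]. We use its channel learner as a subroutine. We do not use its lower bound, which is derived from Ito's theorem [2] for learners that commit to a sampled action. Quantum $\Phi$-equilibria are due to Lin, Piliouras, Sim and Varvitsiotis [3]. The idea of playing a fixed point of a learned deviation comes from [4, 5].

For learners that play distributions, Dagan, Daskalakis, Fishelson and Golowich [6] and Peng and Rubinstein [7] proved nearly tight lower bounds against *all* swap functions. From them we take the idea of traversing a tree from left to right, with a small chance of abandoning a subtree. Our comparator class contains no swap function that merges actions, apart from the single reset. We therefore implement the traversal with signed Hamiltonian couplings.

Unequal guarantees against fixed comparators were studied by Even-Dar, Kearns, Mansour and Wortman [8] and by Kapralov and Panigrahy [9]. Regret against orthogonal maps of a Euclidean ball appears in Dann, Mansour, Mohri, Schneider and Sivan [10]. The linear swap regret lower bound of [11] uses all affine endomorphisms of a specially chosen body.

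Our upper bound combines matrix entropy [12], adaptive preconditioning [13] and the elliptical potential argument [14]. The new step is to apply the last of these to a random sketch of a commutator.

## 2. Preliminaries

Throughout, $d\ge2$, logarithms are natural, and $c,C$ denote positive universal constants that may change between statements. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the trace, Hilbert–Schmidt and operator norms. We write $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$. A channel is a completely positive trace-preserving map, and it is unital if it fixes $I$.

### 2.1 Choi operators

Regard the $d\times d$ matrices as a Hilbert space $M_d$ of dimension $d^2$. If $\Lambda$ has Kraus operators $K_k$, its unnormalized Choi operator on $M_d$ is
$$
J_\Lambda X=\sum_k\langle K_k,X\rangle K_k .
$$
It is positive semidefinite and has trace $d$. For self-adjoint $A$ on $M_d$, we have $\langle A,J_\Lambda\rangle=\sum_k\langle K_k,AK_k\rangle$.

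### 2.2 Regret against a class of channels

The horizon $T$ is known. In round $t$ the learner plays a state $\rho_t$ and then sees an effect $0\preceq G_t\preceq I$. Its regret against a class $\Phi$ is
$$
\sup_{\Lambda\in\Phi}\sum_{t=1}^T\operatorname{Tr}\big[G_t(\Lambda(\rho_t)-\rho_t)\big].
$$
We write $\mathrm{CReg}$ when $\Phi$ consists of all channels. We write $\mathrm{Reg}^{\rm unital}$, $\mathrm{Reg}^{\rm unitary}$ and $\mathrm{Reg}^{\rm perm}$ for unital channels, unitary channels and basis permutations. These four quantities are nonnegative. Finally, $\mathrm{Reg}^{\rm reset}$ refers to the single channel $\mathsf R(X)=\operatorname{Tr}(X)|0\rangle\langle0|$.

Our upper bounds are deterministic and hold for every payoff sequence. Our lower bounds allow randomized learners and use payoff sequences drawn before play begins.

We need one earlier result.

**Proposition 2.1** ([1, Theorem 4.1 and Lemmas 5.1–5.2]). *There is a rule choosing a channel $N_t$ from $(\rho_s,G_s)_{s<t}$ such that, for all sequences of states and effects and every channel $N$,*
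$$
\sum_{t=1}^T\operatorname{Tr}\big[G_t(N(\rho_t)-N_t(\rho_t))\big]\le2\sqrt{2dT\log d}.
$$

The cited statements do not require $\rho_t$ to be fixed by $N_t$. They cover $T\ge2d\log d$, and for smaller $T$ the trivial bound $T$ suffices.

## 3. Algorithm: commutator-preconditioned Choi ascent

The algorithm learns a unital channel, using a regularizer that adapts to the states played. We first describe the regularizer in general form, since Section 6 uses it again.

Let $\mathcal K$ be a compact convex set of positive semidefinite $d^2\times d^2$ matrices of trace $d$. Given $w,\eta>0$, set
$$
\epsilon=\frac{w}{d(1+\eta^2T/w^2)},\qquad B=\epsilon+d(w+T),
$$
$$
\ell=\log\frac B\epsilon=\log\Big(1+d^2\big(1+\tfrac Tw\big)\big(1+\tfrac{\eta^2T}{w^2}\big)\Big)>1 .
$$
Put $\varphi(x)=x+x\log(B/x)$ and $\Psi_W(J)=\operatorname{Tr}\varphi(W^{1/2}JW^{1/2}+\epsilon I)$. Given matrices $0\preceq E_t\preceq I$ and Hermitian gains $A_t$, define
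$$
W_t=wI+\sum_{s\le t}E_s,\qquad
J_t=\arg\max_{J\in\mathcal K}\Big\{\eta\sum_{s<t}\langle A_s,J\rangle+\Psi_{W_t}(J)\Big\}.\tag{1}
$$
The maximizer is unique by strict concavity, so it is continuous in $E_t$.

Now let $\mathcal K$ be the set of Choi operators of unital channels, and fix $0<p\le1$. With $S_t=\rho_t^{1/2}$, define self-adjoint operators on $M_d$ by
$$
\mathsf D_tX=XS_t-S_tX,\qquad \mathsf S_tX=XS_t+S_tX,\qquad \mathsf G_tX=G_tX .
$$

**Commutator-preconditioned Choi ascent.** Set $w=pT\log d/d$ and $\eta=\sqrt w/2$. In round $t$:

1. Obtain $N_t$ from Proposition 2.1.
2. For a candidate state $\rho_t$, put $E_t=\mathsf D_t^2$, and let $\Lambda_t$ be the channel whose Choi operator is given by (1).
3. Play a candidate that satisfies
$$
\Lambda_t(\rho_t)+pN_t(\rho_t)=(1+p)\rho_t.\tag{2}
$$
4. Observe $G_t$ and set $A_t=\frac12(\mathsf G_t\mathsf S_t\mathsf D_t+\mathsf D_t\mathsf S_t\mathsf G_t)$.

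The channel $\Lambda_t$ is continuous in the candidate, so Brouwer's theorem gives a solution of (2).

We have $\mathsf S_t\mathsf D_tX=\mathsf D_t\mathsf S_tX=X\rho_t-\rho_tX$. Hence $\|A_t\|_\infty\le1$, and every unital $\Lambda$ satisfies
$$
\langle A_t,J_\Lambda\rangle=\operatorname{Re}\sum_k\operatorname{Tr}\big[K_k^\dagger G_t(K_k\rho_t-\rho_tK_k)\big]=\operatorname{Tr}\big[G_t(\Lambda(\rho_t)-\rho_t)\big].
$$
By (2),
$$
\Lambda(\rho_t)-\rho_t+p(N(\rho_t)-\rho_t)=(\Lambda-\Lambda_t)(\rho_t)+p(N-N_t)(\rho_t).
$$
Together with Proposition 2.1, this gives
$$
\mathrm{Reg}^{\rm unital}+p\,\mathrm{CReg}\le\max_{J\in\mathcal K}\sum_t\langle A_t,J-J_t\rangle+2p\sqrt{2dT\log d}.\tag{3}
$$

## 4. A self-contained analysis of the preconditioned update

**Theorem 4.1 (Second-order inequality).** *Suppose $\|A_t\|_\infty\le1$ and $\eta\|W_t^{-1/2}A_tW_t^{-1/2}\|_\infty\le1$ for all $t$. Then the iterates (1) satisfy, for every $J\in\mathcal K$,*
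$$
\sum_t\langle A_t,J-J_t\rangle\le\frac\ell\eta\Big(4wd+\sum_t\langle E_t,J_t\rangle\Big)+\eta\sum_t\langle A_tW_t^{-1}A_t,J_t\rangle .
$$

*Proof.* Every matrix to which $\varphi$ is applied has spectrum in $[\epsilon,B]$. On this interval, $0\le\varphi'\le\ell$ and $0\le\varphi(x)\le(1+\ell)x$. Let $F_t^-$ be the maximum value in (1), and let
$$
F_t=\max_{J\in\mathcal K}\Big\{\eta\sum_{s\le t}\langle A_s,J\rangle+\Psi_{W_t}(J)\Big\}.
$$
The matrices $W^{1/2}JW^{1/2}$ and $J^{1/2}WJ^{1/2}$ have the same spectrum. So passing from $W_{t-1}$ to $W_t$ lowers no eigenvalue and raises their sum by $\langle E_t,J\rangle$. Hence
$$
F_t^--F_{t-1}\le\Psi_{W_t}(J_t)-\Psi_{W_{t-1}}(J_t)\le\ell\langle E_t,J_t\rangle .
$$

Next fix $J\in\mathcal K$ and put
$$
X=W_t^{1/2}J_tW_t^{1/2}+\epsilon I,\qquad X'=W_t^{1/2}JW_t^{1/2}+\epsilon I,\qquad Z=\eta W_t^{-1/2}A_tW_t^{-1/2}.
$$
By first-order optimality of $J_t$, the objective in (1) at $J$ is at most $F_t^--D(X'\|X)$, where
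$$
D(X'\|X)=\operatorname{Tr}[X'(\log X'-\log X)-X'+X].
$$
Also $\eta\langle A_t,J-J_t\rangle=\langle Z,X'-X\rangle$. Therefore
$$
\begin{aligned}
F_t-F_t^--\eta\langle A_t,J_t\rangle&\le\sup_{X'\succ0}\{\langle Z,X'-X\rangle-D(X'\|X)\}\\
&=\operatorname{Tr}\big[e^{\log X+Z}-X-XZ\big]\le\operatorname{Tr}(XZ^2).
\end{aligned}
$$
The last step uses Golden–Thompson and $e^z\le1+z+z^2$ on $[-1,1]$. Since $\|Z\|_\infty\le\eta/w$,
$$
\operatorname{Tr}(XZ^2)\le\eta^2\langle A_tW_t^{-1}A_t,J_t\rangle+\epsilon d^2\eta^2/w^2 .
$$

Sum over $t$. We have $F_T\ge\eta\sum_t\langle A_t,J\rangle$ and $F_0\le(1+\ell)(wd+\epsilon d^2)$. By the choice of $\epsilon$,
$$
F_0+T\epsilon d^2\eta^2/w^2\le2(1+\ell)wd\le4\ell wd .
$$
Dividing by $\eta$ proves the theorem. ∎

The next two lemmas control the two sums on the right.

**Lemma 4.2 (Entropy production).** *Let $Q$ be doubly stochastic and let $\lambda$ be a probability row vector with $\lambda Q\le(1+p)\lambda$ entrywise. Then*
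$$
\sum_{i,j}Q_{ij}\big(\sqrt{\lambda_i}-\sqrt{\lambda_j}\big)^2\le p\log d .
$$
*In particular, the algorithm of Section 3 has $\langle\mathsf D_t^2,J_t\rangle\le p\log d$.*

*Proof.* Both $(\lambda_iQ_{ij})$ and $(\lambda_jQ_{ij})$ are probability distributions on pairs. The displayed Hellinger sum is at most their relative entropy, which equals
$$
\sum_{j:\lambda_j>0}\big((\lambda Q)_j-\lambda_j\big)\log\frac1{\lambda_j}\le p\log d .
$$
For the last claim, work in an eigenbasis of $\rho_t$ with eigenvalues $\lambda_i$, and take $Q_{ij}=\langle j|\Lambda_t(|i\rangle\langle i|)|j\rangle$. Equation (2) gives the hypothesis. The sum equals $\sum_k\|\mathsf D_tK_k\|_2^2$, where $K_k$ are Kraus operators of $\Lambda_t$. ∎

**Lemma 4.3 (Commutator potential).** *Let $S_1,\dots,S_T$ be Hermitian $d\times d$ matrices with $\|S_t\|_2\le1$. Put $\mathsf D_tX=XS_t-S_tX$ and $W_t=wI+\sum_{s\le t}\mathsf D_s^2$. Then*
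$$
\sum_{t=1}^T\|\mathsf D_tW_t^{-1}\mathsf D_t\|_\infty\le4d\log\Big(1+\frac{2T}{wd}\Big).
$$

*Proof.* Let $g,h$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Define vectors in $\mathbb C^{2d}$ by
$$
\theta(X)=(X^{\mathsf T}\bar h,\ Xg),\qquad a_t=(\overline{S_tg},\ -S_th).
$$
Then $a_t^\dagger\theta(X)=h^\dagger(\mathsf D_tX)g$. Put $\Omega_t=\frac w2I+\sum_{s\le t}a_sa_s^\dagger$ and $\nu_t=a_t^\dagger\Omega_t^{-1}a_t$. Taking second moments gives
$$
\mathbb E\,\theta(X)^\dagger\Omega_t\theta(X)=w\|X\|_2^2+\sum_{s\le t}\|\mathsf D_sX\|_2^2=\langle X,W_tX\rangle .
$$

Every matrix $Y$ satisfies $\mathbb E|h^\dagger Yg|\ge\frac\pi4\|Y\|_2$. Indeed, averaging over $h$ gives $\frac{\sqrt\pi}2\|Yg\|$. If the singular values of $Y$ satisfy $\sum_i s_i^2=1$, concavity of the square root gives $\mathbb E\|Yg\|\ge\sum_is_i^2\,\mathbb E|g_i|=\frac{\sqrt\pi}2$.

Two applications of Cauchy–Schwarz now yield
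$$
\tfrac\pi4\|\mathsf D_tX\|_2\le\mathbb E\sqrt{\nu_t\,\theta(X)^\dagger\Omega_t\theta(X)}\le\sqrt{\mathbb E\nu_t\,\langle X,W_tX\rangle}.
$$
This holds for all $X$, so $\|\mathsf D_tW_t^{-1}\mathsf D_t\|_\infty\le2\,\mathbb E\nu_t$.

Finally, $\nu_t=1-\det\Omega_{t-1}/\det\Omega_t$. Hence
$$
\sum_t\nu_t\le\log\frac{\det\Omega_T}{\det\Omega_0}\le2d\log\Big(1+\frac{\sum_t\|a_t\|^2}{wd}\Big).
$$
Apply Jensen's inequality with $\mathbb E\|a_t\|^2\le2$. ∎

**Why the sketch is needed.** The determinant of $W_t$ itself would put $d^2$ in front of the logarithm. But every number $h^\dagger(XS-SX)g$ is determined by the two vectors $Xg$ and $h^\dagger X$, whatever $S$ is. So a determinant in dimension $2d$ is enough.

## 5. The optimal trade-off

**Theorem 5.1 (Upper bound).** *For $d\ge2$, $T\ge1$ and $0<p\le1$, commutator-preconditioned Choi ascent satisfies*
$$
\mathrm{Reg}^{\rm unital}+p\,\mathrm{CReg}\le C_1\sqrt{pdT\log d}\,\log(d/p),
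$$
*where $C_1\ge1$ is universal.*

*Proof.* Drop the index $t$. Since $\mathsf D^2\preceq W$ and $\|\mathsf G\mathsf S\|_\infty\le2$, we have $\|W^{-1/2}AW^{-1/2}\|_\infty\le2/\sqrt w=1/\eta$. So Theorem 4.1 applies.

Put $\tau=\|\mathsf DW^{-1}\mathsf D\|_\infty$. Then
$$
AW^{-1}A\preceq\tfrac12\mathsf{GSD}\,W^{-1}\mathsf{DSG}+\tfrac12\mathsf{DSG}\,W^{-1}\mathsf{GSD}\preceq\tfrac\tau2\,\mathsf G\mathsf S^2\mathsf G+\tfrac2w\mathsf D^2 .
$$
Trace preservation and unitality give
$$
\langle\mathsf G\mathsf S^2\mathsf G,J\rangle\le2\sum_k\|GK_kS\|_2^2+2\sum_k\|SGK_k\|_2^2\le4 .
$$
Lemma 4.2 gives $\sum_t\langle\mathsf D_t^2,J_t\rangle\le wd$. Combining this with Lemma 4.3,
$$
\sum_t\langle A_t,J-J_t\rangle\le d\sqrt w\,\Big(10\ell+4\log\Big(1+\frac2{p\log d}\Big)+1\Big).
$$
Here $d\sqrt w=\sqrt{pdT\log d}$. Also $T/w=d/(p\log d)$ and $\eta^2T/w^2=T/(4w)$, so $\ell=O(\log(d/p))$. Inequality (3) completes the proof. ∎

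For the lower bound we draw a deviation at random and reveal it gradually. The following lemma turns such a process into payoffs.

**Lemma 5.2 (From a martingale to an adversary).** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration on a finite probability space. Let $\mathcal L$ be a random linear map sending states to traceless Hermitian matrices. Put*
$$
\mathcal L_t=\mathbb E[\mathcal L\mid\mathcal F_t],\qquad\gamma_t=\min_\rho\mathbb E\big[\|\mathcal L_t(\rho)\|_1\mid\mathcal F_{t-1}\big].
$$
*There are $\mathcal F_t$-measurable effects $G_t$ such that every learner has*
$$
\mathbb E\sum_t\operatorname{Tr}[G_t\mathcal L(\rho_t)]\ge\tfrac12\sum_t\mathbb E\gamma_t .
$$
*If all outputs of $\mathcal L$ are diagonal, the effects can be taken diagonal.*

*Proof.* A traceless Hermitian $Y$ has $\max_{0\preceq G\preceq I}\operatorname{Tr}(GY)=\frac12\|Y\|_1$. On each atom of $\mathcal F_{t-1}$, apply the minimax theorem to the bilinear function $\mathbb E[\operatorname{Tr}G\mathcal L_t(\rho)\mid\mathcal F_{t-1}]$ of a state $\rho$ and an $\mathcal F_t$-measurable effect $G$. This gives one $G_t$ with value at least $\gamma_t/2$ against every $\rho$.

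Fix the learner's private randomness. Then $\rho_t$ is $\mathcal F_{t-1}$-measurable, so
$$
\mathbb E\operatorname{Tr}[G_t\mathcal L(\rho_t)]=\mathbb E\operatorname{Tr}[G_t\mathcal L_t(\rho_t)]\ge\tfrac12\mathbb E\gamma_t .
$$
For diagonal outputs, replace $G_t$ by its diagonal part. ∎

**Slowly revealed signs.** Both of our lower bounds use the following device. Given $m\le T$, put $n=\lfloor\sqrt{T/m}\rfloor$ and divide the first $mn^2$ rounds into $m$ phases of length $n^2$. Phase $b$ reveals a fair random walk, one step per round. The walk starts at $0$, has steps $\pm1/n$ and is absorbed at $\pm1$. Let $X_b\in\{\pm1\}$ be a hidden sign whose mean, given the walk, is the walk's final position. Different phases are independent.

Call a round *active* if its walk has not yet been absorbed. After $j$ steps the walk has second moment at most $j/n^2$, which bounds the probability of absorption. So the expected number of active rounds is at least $mn^2/2\ge T/8$.

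Suppose $\mathcal L$ is a function of the signs and of other variables independent of the walks and signs. In an active round of phase $b$, put
$$
\Delta=\tfrac12\big(\mathbb E[\mathcal L\mid\mathcal F_{t-1},X_b=1]-\mathbb E[\mathcal L\mid\mathcal F_{t-1},X_b=-1]\big).
$$
Revealing the step changes the conditional mean of $\mathcal L$ to $\mathcal L_{t-1}\pm\Delta/n$. By Jensen's inequality, revealing anything more in that round can only increase $\gamma_t$. The triangle inequality therefore gives
$$
\gamma_t\ge\min_\rho\max\big\{\|\mathcal L_{t-1}(\rho)\|_1,\ \|\Delta(\rho)\|_1/n\big\}.\tag{4}
$$

We need a deviation whose approximate fixed points stay sensitive to the current sign while the walk moves. We use a chain with an odd number of sites. Such a chain has a zero mode, or dark state, for every value of its couplings.

**Lemma 5.3 (Dark-state rigidity).** *Let $L\ge2$ be even, $|x|\le1$, $\beta=100Lp$ and $\kappa\ge3L\beta$. Put $h_j=(-1)^{j+1}\beta$ for $1<j<L$, and put $h_1=-h_L=\beta/\sqrt L$.*

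*Let $H$ be Hermitian with $\|H\|_\infty\le2\kappa$. Suppose $H$ preserves the span of distinct basis vectors $v_0=0,v_1,\dots,v_L=b,e,a$. Suppose also that on this span all entries vanish except the following and their transposes:*
$$
\langle v_{j-1}|H|v_j\rangle=h_j,\qquad\langle b|H|e\rangle=\kappa x,\qquad\langle e|H|a\rangle=-\kappa .
$$
*If a state $\rho$ satisfies*
$$
\big\|-i[H,\rho]+p(|0\rangle\langle0|-\rho)\big\|_1\le p/100,\tag{5}
$$
*then $\sigma=|b\rangle\langle e|+|e\rangle\langle b|$ satisfies $\|[\sigma,\rho]\|_1\ge1/10$.*

*Proof.* Define
$$
|z\rangle=|v_0\rangle+L^{-1/2}\sum_{\substack{0<j<L\\ j\text{ even}}}|v_j\rangle+|b\rangle+x|a\rangle .
$$
Then $Hz=0$ and $\|z\|^2\le7/2$.

If $O$ commutes with $H$, then (5) gives $|\operatorname{Tr}(O\rho)-\langle0|O|0\rangle|\le\|O\|_\infty/100$. Taking $O=|z\rangle\langle z|$ shows that $\langle z|\rho|z\rangle\ge0.965$. Next take $O=H^2$ and use $H|a\rangle=-\kappa|e\rangle$. This gives
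$$
\langle e|\rho|e\rangle\le\kappa^{-2}\operatorname{Tr}(H^2\rho)\le\frac{\beta^2}{L\kappa^2}+0.04<0.054 .
$$

Put $u=\rho z$. By (5), $\|[H,\rho]\|_\infty\le1.01p$. So $Hu=[H,\rho]z$ has norm at most $2p$. For even $j$ let $f_j=\langle v_j|u\rangle/\langle v_j|z\rangle$. Then
$$
\langle v_j|Hu\rangle=\frac\beta{\sqrt L}(f_{j-1}-f_{j+1})\quad(j\text{ odd}),\qquad\langle e|Hu\rangle=\kappa\big(xf_L-\langle a|u\rangle\big).
$$
Sum the first identity over at most $L/2$ odd sites and apply Cauchy–Schwarz. This gives $|f_j-f_L|\le2Lp/\beta=0.02$ for every even $j$. The second identity gives $|\langle a|u\rangle-xf_L|\le2p/\kappa\le0.02$. Hence
$$
\big|\langle z|\rho|z\rangle-\|z\|^2f_L\big|\le0.07,
$$
and so $|f_L|\ge0.895/3.5>1/4$.

Finally, $\sigma|z\rangle=|e\rangle$ and $f_L=\langle b|\rho|z\rangle$. Therefore
$$
|\langle e|[\sigma,\rho]|z\rangle|=|f_L-\langle e|\rho|e\rangle|>0.19 .
$$
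Dividing by $\|z\|<1.9$ proves the lemma. ∎

**Theorem 5.4 (Lower bound).** *Let $d\ge16$, $T\ge4$ and $0<p\le p_d:=(12000\log_2^2d)^{-2}$. There is a distribution over payoff sequences on which every learner has*
$$
\mathbb E\big[\mathrm{Reg}^{\rm unitary}+p\,\mathrm{Reg}^{\rm reset}\big]\ge c_1\min\{pT,\sqrt{pdT}\},
$$
*where $c_1>0$ is universal.*

*Proof.* Let $L\ge2$ be the largest even integer with $2^L\le\min\{d/4,T\}$. Then $2^L\ge\min\{d,T\}/16$. Put $\beta=100Lp$ and $\kappa=\sqrt p/40$. The assumption on $p$ gives $3L\beta\le\kappa\le1/160$.

*The random unitary.* Take a complete binary tree of depth $L$, and give each leaf $b$ two further vertices $e_b,a_b$. There are fewer than $2^{L+2}\le d$ vertices. Identify them with basis vectors, with the root as $|0\rangle$.

Use one phase and one slowly revealed sign $X_b$ per leaf, in left-to-right order. For each internal vertex $v$, independently draw
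$$
Y_v=\begin{cases}1&\text{with probability }1-\frac1{2L},\\1-2L&\text{with probability }\frac1{2L}.\end{cases}
$$
Thus $\mathbb EY_v=0$. Reveal $Y_v$ at the end of the last phase of the left subtree of $v$. Let $\mathcal F_t$ record everything revealed by the end of round $t$.

Define a real symmetric matrix $H$ as follows, with $h_j$ as in Lemma 5.3.

- A vertex $v$ at depth $j-1$ is coupled to its left child by $h_j(1-Y_v)$ and to its right child by $h_jY_v$.
- A leaf $b$ is coupled to $e_b$ by $\kappa X_b$, and $e_b$ is coupled to $a_b$ by $-\kappa$.
- All other entries are zero.

Tree couplings have size at most $2L\beta\le2\kappa/3$. So all absolute row sums are at most $2\kappa$, and $\|H\|_\infty\le2\kappa$. Put
$$
\mathcal L(X)=e^{-iH}Xe^{iH}-X+p(\mathsf R(X)-X).
$$
Then $\sum_t\operatorname{Tr}[G_t\mathcal L(\rho_t)]\le\mathrm{Reg}^{\rm unitary}+p\,\mathrm{Reg}^{\rm reset}$. For every state $\rho$, Taylor's formula gives
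$$
\big\|\mathcal L(\rho)+i[H,\rho]-p(|0\rangle\langle0|-\rho)\big\|_1\le2\|H\|_\infty^2\le8\kappa^2=p/200.\tag{6}
$$

*Good phases.* Call phase $b$ good if $Y_v=1$ at every vertex $v$ where the path from the root to $b$ turns right. This event is known when the phase starts. It has probability at least $1/2$ and is independent of the walks. So the expected number of active rounds in good phases is at least $T/16$.

Consider such a round, and put $\bar H=\mathbb E[H\mid\mathcal F_{t-1}]$. At a left turn of the path, $Y_v$ is unrevealed and has conditional mean $0$. At a right turn, it equals $1$. In both cases $\bar H$ has coupling $h_j$ along the path and coupling zero to the other child. Thus $\bar H$ satisfies the hypotheses of Lemma 5.3, with $x$ the current position of the walk.

*The gain in one round.* Let $\rho$ be a state with $\|\mathcal L_{t-1}(\rho)\|_1\le p/200$. Taking conditional expectations in (6) shows that (5) holds for $\bar H$. The lemma then gives $\|[\sigma,\rho]\|_1\ge1/10$.

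By (6) again, $\Delta(\rho)$ is within $8\kappa^2$ of $-i\kappa[\sigma,\rho]$ in trace norm. So $\|\Delta(\rho)\|_1\ge\kappa/10-8\kappa^2\ge\kappa/20$. Inequality (4) yields
$$
\gamma_t\ge\min\Big\{\frac p{200},\frac\kappa{20n}\Big\}\ge\frac1{3200}\min\Big\{p,\sqrt{\frac{p\min\{d,T\}}T}\Big\}=\frac1{3200}\min\Big\{p,\sqrt{\frac{pd}T}\Big\}.
$$
Lemma 5.2 completes the proof, with $c_1=1/(32\cdot3200)$. ∎

The square root of $p$ has a simple origin. A Hamiltonian uncertainty of size $\kappa$ moves the state by order $\kappa$, but it causes decoherence only of order $\kappa^2$. A reset of weight $p$ can therefore support $\kappa$ of order $\sqrt p$.

**Corollary 5.5 (Hardness already for unitaries and one reset).** *For $d\ge16$ and $T\ge d\log^4d$, the minimax expected regret against the unitary channels together with $\mathsf R$ is at least $c\sqrt{dT}/\log^2d$.*

*Proof.* Apply Theorem 5.4 with $p=p_d$, and use $\max\{u,v\}\ge(u+pv)/(1+p)$. ∎

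**Corollary 5.6 (The trade-off).** *There are universal constants $c,C>0$ such that the following holds whenever $d\ge16$ and $C\sqrt{dT}\log^2d\le R\le T/C$.*

1. *If a learner has $\mathbb E\,\mathrm{Reg}^{\rm reset}\le R$ on every payoff sequence, then it has $\mathbb E\,\mathrm{Reg}^{\rm unitary}\ge c\,dT/R$ on some payoff sequence.*
2. *Some deterministic learner always has $\mathrm{CReg}\le R$ and $\mathrm{Reg}^{\rm unital}\le C(dT/R)\log d\log^2T$.*

*Proof.* For the first claim, take $p=c_1^2dT/(4R^2)$. If $C$ is large enough, then $d/T\le p\le p_d$. Theorem 5.4 gives expected unitary regret at least
$$
c_1\sqrt{pdT}-pR=\frac{c_1^2dT}{4R}.
$$

For the second claim, put $q=C_1^2dT\log d\log^2T/R^2$ and run the algorithm with $p=\min\{q,1\}$. If $q\le1$, then $q\ge d/T$, so $\log(d/p)\le\log T$. Theorem 5.1 gives $\mathrm{CReg}\le R$ and $\mathrm{Reg}^{\rm unital}\le qR$. If $q>1$, both regrets are at most $C_1\sqrt{dT}\log^{3/2}d\le R\le qR$. ∎

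**Corollary 5.7 (Nearly unital classes).** *For $d\ge16$, $T\ge4$ and $0<p\le1$, the minimax expected regret against $\Phi_p$ is $\min\{pT,\sqrt{pdT}\}$, up to factors polynomial in $\log(d/p)$.*

*Proof.* This regret equals $(\mathrm{Reg}^{\rm unital}+p\,\mathrm{CReg})/(1+p)$. For the upper bound, use Theorem 5.1 or play $I/d$ throughout. For the lower bound, use Theorem 5.4 with $\min\{p,p_d\}$, together with $\mathrm{CReg}\ge\max\{0,\mathrm{Reg}^{\rm reset}\}$. ∎

## 6. Why commuting payoffs are insufficient

In this section all effects are diagonal in the computational basis, $G_t=\operatorname{diag}(g_t)$. The optimal dependence on $p$ changes, so no classical subproblem of this form can prove Theorem 5.4.

### 6.1 A faster rate for diagonal effects

**Theorem 6.1.** *Let $d\ge2$, $T\ge1$, $0<p\le1$ and $r=\min\{d,\sqrt{(\log d)/p}\}$. Some deterministic learner satisfies, on every sequence of diagonal effects,*
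$$
\mathrm{Reg}^{\rm unital}+p\,\mathrm{CReg}\le C\log(d/p)\,\big(d+p\sqrt{rdT}\big).
$$

*Proof.* The learner plays diagonal states $\operatorname{diag}(\lambda_t)$. For these states and effects, a unital channel matters only through a doubly stochastic matrix $Q$. Regard $Q$ as a diagonal $d^2\times d^2$ matrix indexed by pairs $(i,j)$, and let $\mathcal K$ be the set of all such matrices. Run (1) with the diagonal matrices
$$
E_t(i,j)=|\lambda_{t,i}-\lambda_{t,j}|,\qquad A_t(i,j)=g_{t,j}(\lambda_{t,i}-\lambda_{t,j}),
$$
and with $\eta=\sqrt{rT/d}$ and $w=\eta+prT/d$. Denote the iterates by $Q_t$.

By Brouwer's theorem, choose $\lambda_t$ to satisfy the diagonal part of (2). Since $\langle A_t,Q\rangle=(\lambda_tQ-\lambda_t)\cdot g_t$, inequality (3) still holds. Theorem 4.1 applies because $\eta\le w$.

*Flow across a level.* Fix a round and drop its index. Let $\theta$ be different from every $\lambda_i$. Say that $(i,j)$ crosses $\theta$ if $\theta$ lies between $\lambda_i$ and $\lambda_j$. Because $Q$ is doubly stochastic, the total $Q$-weight of upward crossings equals that of downward crossings. Hence
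$$
\sum_{(i,j)\text{ crosses }\theta}Q_{ij}|\lambda_i-\theta|=\sum_{j:\lambda_j<\theta}\big((\lambda Q)_j-\lambda_j\big)\le p.\tag{7}
$$
Letting $\theta\to\lambda_j$ from each side shows that $\sum_iQ_{ij}|\lambda_i-\lambda_j|\le2p$ for every $j$. So $\langle E,Q\rangle\le2pd$. Lemma 4.2 and Cauchy–Schwarz give $\langle E,Q\rangle\le2\sqrt{p\log d}$. Thus $\langle E,Q\rangle\le2pr$.

*The variance.* View $W_t(i,j)$ as edge weights on the complete graph on $d$ vertices, and let $\mathcal T_t$ be a minimum spanning tree. It contains a lightest edge of every cut. Also, $(\lambda_i-\lambda_j)^2$ is twice the integral of $|\lambda_i-\theta|$ over the levels $\theta$ crossed by $(i,j)$. So (7) gives
$$
\langle A_tW_t^{-1}A_t,Q_t\rangle\le2p\int\max_{(i,j)\text{ crosses }\theta}\frac1{W_t(i,j)}\,d\theta\le2p\sum_{e\in\mathcal T_t}\frac{E_t(e)}{W_t(e)},
$$
where an empty maximum is zero.

Let $M_t$ be the minimum over spanning trees of $\sum_e\log W_t(e)$. The tree $\mathcal T_t$ attains it. Therefore
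$$
M_t-M_{t-1}\ge\sum_{e\in\mathcal T_t}\log\frac{W_t(e)}{W_{t-1}(e)}\ge\sum_{e\in\mathcal T_t}\frac{E_t(e)}{W_t(e)} .
$$
Since $M_T-M_0\le d\log(1+T/w)\le d\ell$, the variances sum to at most $2pd\ell$.

Theorem 4.1 now gives the bound $\ell\,(4d+8p\sqrt{rdT})$. We have $T/w\le d/(pr)$ and $\eta^2T/w^2\le d/(p^2r)$, so $\ell=O(\log(d/p))$. Apply (3). ∎

Taking $p=T^{-1/2}$ gives, for diagonal effects, unital regret $O(d\log(dT))$ together with coherent swap regret $O(d\sqrt T\log(dT))$. For general effects, $d\ge16$ and large $T$, Corollary 5.6 shows that the second guarantee forces unitary regret $\Omega(\sqrt T/\log(dT))$.

### 6.2 The exponent 3/4 is sharp

**Theorem 6.2.** *For $d\ge2$ and $0<p\le1$, there is $T_0(d,p)$ with the following property. For every $T\ge T_0(d,p)$, some distribution over sequences of diagonal effects forces every learner to have*
$$
\mathbb E\big[\mathrm{Reg}^{\rm perm}+p\,\mathrm{CReg}\big]\ge c\,p\sqrt{dT\min\{d,p^{-1/2}\}} .
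$$

*Proof.* The left side is nondecreasing in $p$, so we may assume $p\le1/32$. Let $k\ge2$ be the largest even integer at most $\min\{d,(8p)^{-1/2}\}$. Form $m=\lfloor d/k\rfloor$ disjoint blocks of $k$ basis vectors. Use one phase and one slowly revealed sign $X_b$ per block.

Define $Q$ on block $b$ as the following average of permutations:

- weight $(3+X_b)/8$ on $(1\,2)(3\,4)\cdots(k{-}1\;k)$;
- weight $1/2$ on $(2\,3)(4\,5)\cdots(k{-}2\;k{-}1)$;
- the remaining weight on the identity.

Let $Q$ fix the points outside the blocks. It is a convex combination of permutation matrices.

Let $N_0$ send each block to its first point and fix the remaining points. Let $R_b$ send every point to the first point of block $b$. Independently let $y_b=2^{-b}$ with probability $1/(2m)$, and $y_b=0$ otherwise. Reveal $y_b$ at the end of phase $b$. Put
$$
N=\Big(1-\sum_by_b\Big)N_0+\sum_by_bR_b,\qquad\mathcal L(\rho)=\operatorname{diag}\big(\lambda Q-\lambda+p(\lambda N-\lambda)\big),
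$$
where $\lambda$ is the diagonal of $\rho$. For diagonal effects, $\sum_t\operatorname{Tr}[G_t\mathcal L(\rho_t)]\le\mathrm{Reg}^{\rm perm}+p\,\mathrm{CReg}$.

Call phase $b$ good if $y_1=\dots=y_{b-1}=0$. This has probability at least $1/2$, so the expected number of active rounds in good phases is at least $T/16$. In such a round the conditional means satisfy $\bar y_b\ge\frac12\sum_{b'}\bar y_{b'}>0$.

Suppose that $\mathcal L_{t-1}(\rho)=0$ in such a round. Summing this equation over block $b$ shows that the block has mass $\mu=\bar y_b/\sum_{b'}\bar y_{b'}\ge1/2$. Number the points of the block $1,\dots,k$. Summing over the points after $j$ gives
$$
q_j(\lambda_j-\lambda_{j+1})=p\sum_{i=j+1}^k\lambda_i\qquad(1\le j<k),
$$
where $q_j\in[1/4,1/2]$ is the conditional mean of $Q_{j,j+1}$.

It follows that $0\le\lambda_j-\lambda_{j+1}\le4p\mu$. Hence every point of the block has mass at least $\mu/k-4pk\mu\ge1/(4k)$. Substituting back gives $\lambda_j-\lambda_{j+1}\ge p(k-j)/(2k)$. Therefore
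$$
\|\Delta(\rho)\|_1=\frac14\sum_{j\text{ odd}}(\lambda_j-\lambda_{j+1})\ge\frac{pk}{32}.
$$

In a good phase, $\mathcal L_{t-1}$ is determined by $b$ and by the conditional means of the signs, which lie in $[-1,1]^m$. By compactness there is $\delta(d,p)>0$, independent of $T$, such that $\|\mathcal L_{t-1}(\rho)\|_1\le\delta$ implies $\|\Delta(\rho)\|_1\ge pk/64$.

For large $T$ we have $pk/(64n)\le\delta$, and (4) gives $\gamma_t\ge pk/(64n)$ in these rounds. Lemma 5.2 yields a lower bound of order $pk\sqrt{mT}$, which is of order $p\sqrt{kdT}$. ∎

For $d^{-2}\le p\le1$ and large $T$, Theorems 6.1 and 6.2 show that the diagonal minimax regret against $\Phi_p$ is $p^{3/4}\sqrt{dT}$, up to factors polynomial in $\log(d/p)$.

## 7. Computational remarks

For a given candidate state, (1) is a concave maximization over a spectrahedron. Equation (2) is nonlinear, because the preconditioner depends on the candidate. We prove that a solution exists and claim no running time for finding it. This is a stronger computational assumption than the linear fixed-point step of [1]. The lower bounds hold for learners with unlimited computation.

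## 8. Scope and future directions

The two sides of Corollary 5.6 differ by a factor $O(\log d\log^2T)$. We have not determined the exact power of $\log d$ in Corollary 5.5. Theorem 6.2 gives no explicit threshold for the horizon, and it uses general measurement-and-preparation channels. The exact classical rate for permutations with only one reset is not settled here.

## 9. Conclusion

Unital deviations are free for a learner that ignores its payoffs. In the range of Corollary 5.6, a learner that promises regret $R$ against even one fixed state pays order $dT/R$ against unitaries. Up to logarithms, the same price buys regret $R$ against every channel. At long horizons diagonal payoffs allow a polynomially better trade-off, so this cost is a noncommutative effect.
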